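# PrivLattice: A Near-Optimal Differentially Private Algorithm for Lattice Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a dataset and a partially ordered family of sub-domains with monotone scores, we study differentially private algorithms that report the sub-domains whose scores exceed a threshold. PrivTree and its successors solve this problem on trees, where a tuple affects a single path. In a lattice, such as the lattice of itemsets, a tuple affects many paths, and these paths merge. The authors of PrivTree left this case open.

We determine the optimal error under $(\varepsilon,\delta)$-differential privacy. Let $h$ be the height of the order, and let $w$ be the largest number of pairwise incomparable sub-domains that one tuple affects. We present *PrivLattice*, whose error on every layered order is $\tilde O(2^{\log^* h}\sqrt w/\varepsilon)$, regardless of the data size and the fanout. We prove a lower bound that matches both factors simultaneously. We also give a simpler algorithm for arbitrary partial orders, and a lower bound for plain tuple counts. For frequent itemset mining with transactions of length $\ell$ over an unbounded set of items, these show that the optimal error is $2^{\ell/2}\ell^{-1/4}\sqrt{\log(1/\delta)}/\varepsilon$, up to a factor $O(\log\log\ell)$.

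## 1 Introduction

Many analyses of sensitive data begin by finding the well-populated parts of the data domain. Under differential privacy [10] this step is expensive, because one individual belongs to many candidate parts.

We consider a general form of the task. The sub-domains are the nodes of a public partial order of height $h$. Each node has a score, which can only decrease when the node is refined. Given a threshold $\theta$, we must report every node with score at least $\theta+\alpha$ and no node with score at most $\theta$. The goal is to minimize the *margin* $\alpha$. Instances include:

- Spatial decomposition, where the nodes are the cells of a quadtree.
- Frequent itemset mining, where the nodes are itemsets ordered by inclusion.
- Finding the heavy cells of a data cube with hierarchical attributes, or the substrings that occur in many documents.

With PrivTree, Zhang, Xiao and Xie [26] showed that on a tree the noise need not grow with $h$, although their bias term does. They observed that their method accepts any monotone score, and that a tuple affecting $w$ paths can be handled with $w$ times more noise. They posed lattices, and itemsets in particular, as future work. For tuple counts on trees, the margin under $(\varepsilon,\delta)$-differential privacy has since been reduced to about $\sqrt{\log h}$ [19] and then to $O(\log\log h)$ [1]. For general scores on a single path, the problem is a form of quasi-concave optimization, whose optimal error is $\tilde\Theta(2^{\log^*h})$ [8].

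These analyses follow the one path that a tuple affects. In a lattice, the affected nodes can be covered by $w$ chains, but the cover changes from tuple to tuple, so an algorithm cannot be organized around it.

**Contributions.** We show that the worst-case optimal margin over layered orders is

$$\tilde\Theta\Big(2^{\log^*h}\cdot\frac{\sqrt w}{\varepsilon}\Big),$$

where $\tilde\Theta$ hides factors polynomial in $\log^*h$ and $\log(w/\delta)$. Thus an entire lattice, however much it branches and merges, is essentially no harder than $w$ disjoint paths. Our contributions are as follows.

1. We propose PrivLattice, which attains this margin with probability 1. (Section 3)
2. We give a simpler algorithm for arbitrary partial orders, whose margin has leading term $\sqrt{w\log(1/\delta)}\log\log h/\varepsilon$. We apply it to itemsets, cubes and substrings. (Section 4)
3. We prove that general scores require margin $\Omega(2^{\log^*h}\sqrt{w\log(\varepsilon/\delta)}/\varepsilon)$, so the costs of height and width multiply. (Section 5)
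4. We prove that the factor $\sqrt{w\log(\varepsilon/\delta)}/\varepsilon$ is necessary for plain counts of itemsets and cube cells. This holds even when $\theta=0$, that is, when only patterns that never occur must be omitted. (Section 5)

The results are theoretical, and we do not optimize constants. Proofs omitted from the main text appear in Appendix A.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a finite multiset of tuples. Two datasets are *neighboring* if they differ by the insertion of one tuple.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighboring $D,D'$ and all events $E$.

We assume $0<\varepsilon\le1$ and $0<\delta\le0.1$, and we use two standard facts.

- For datasets that differ in $g$ tuples, the same inequality holds with parameters $(g\varepsilon,\ \delta e^{g\varepsilon}/\varepsilon)$.
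- The *privacy loss* of a distribution $Q$ against $Q'$ is $\Lambda=\ln(Q(o)/Q'(o))$ with $o\sim Q$. Every event satisfies $Q(E)\le e^\varepsilon Q'(E)+\Pr[\Lambda>\varepsilon]$.

We write $y_+=\max\{y,0\}$ and $\operatorname{clip}(y)=\min\{y_+,1\}$. The number of applications of $\log_2$ needed to bring $h$ to at most 1 is $\log^*h$.

### 2.2 Lattice Decompositions

Let $P$ be a public partial order, possibly infinite, whose chains have at most $h\ge4$ nodes. If $u\preceq v$, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$; this includes $u=v$. An *antichain* is a set of pairwise incomparable nodes.

We call $P$ *layered* if there is a map $\mathit{depth}:P\to\{0,\dots,h-1\}$ such that any $u\prec v$ are joined by a chain whose depth rises by exactly one at each step. Trees, itemsets, data cubes and substrings all form layered orders. We do not require meets or joins.

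Each dataset $D$ gives each node a score $c(v)\ge0$, subject to two conditions.

- **Monotonicity.** If $u\preceq v$, then $c(u)\ge c(v)$. All scores are zero on the empty dataset.
- **Bounded width.** Each tuple has a *footprint* $S\subseteq P$, which is closed under taking ancestors and has no antichain of more than $w$ nodes. Inserting the tuple changes each score in $S$ by at most 1 and changes no other score.

By Dilworth's theorem, a footprint splits into at most $w$ chains. A node with positive score lies in the footprint of some tuple of $D$. Hence at most $|D|wh$ nodes have positive score, and none of them has $w+1$ pairwise incomparable ancestors.

**Definition 2.2.** An algorithm has *margin* $\alpha$ at threshold $\theta\ge0$ if, on every dataset, its output $T$ satisfies

$$\{v:c(v)\ge\theta+\alpha\}\subseteq T\subseteq\{v:c(v)>\theta\}$$

with probability at least $0.9$.

Both of our algorithms satisfy these inclusions with probability 1.

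## 3 Private Lattice Decompositions

Throughout this section, $P$ is layered.

### 3.1 Private Paths Revisited

Call a non-increasing function $m:\{0,\dots,h\}\to[0,1]$ with $m(0)=1$ and $m(h)=0$ a *profile*. On a single path, the task is to find a depth $i$ with $m(i)>0$ and $m(i+1)<1$. Private algorithms do so by repeatedly reducing $h$ to $\log h$ [2, 8, 17]. We need a deterministic form of their recursion. Let

$$L=\log^*h,\qquad t=\frac1{8L},\qquad K=3(3/t)^L.$$

**Lemma 3.1.** Each profile $m$ can be assigned a function $\Phi_m:\{0,\dots,h-1\}\to\mathbb R_{\ge0}$ such that:

1. $\max_i\Phi_m(i)\ge t$, and $\Phi_m$ has at most $K$ nonzero values;
2. $\Phi_m(i)\le\min\{m(i),\,1-m(i+1)\}$;
3. $\|\Phi_m-\Phi_{m'}\|_\infty\le2^{L+1}\|m-m'\|_\infty$.

### 3.2 Rationale Behind Our Solution

To report a node, it suffices to select one of its descendants whose score exceeds $\theta$. This suggests letting each node near the threshold *nominate* a descendant, at a depth chosen by Lemma 3.1. However, the nodes of one chain have different descendants. They could make up to $h$ unrelated nominations, all influenced by one tuple.

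We therefore replace the score by a quantity under which comparable nodes with nearly equal values make nearly equal nominations. For parameters $A$ and $p$ fixed below, put $f(v)=(c(v)-\theta)_+/A$. For $U\subseteq P$, define

$$\mu(U)=\max\Big\{\sum_{y\in Y}f(y)^p:\ Y\subseteq U\text{ is an antichain}\Big\}.$$

We use the following derived quantities.

| Notation | Definition |
|---|---|
| $\mu(v)$ | $\mu(\{b:b\succeq v\})$ |
| $\mu^-(v)$ | $\max_{b\succ v}\mu(b)$, or 0 if there is no such $b$ |
| $\mu_v(i)$ | $\mu(\{b\succeq v:\mathit{depth}(b)\ge i\})$ |
| $W_v(i)$ | the sum of $\mu(b)$ over all $b\succeq v$ of depth $i$ |

**Lemma 3.2.**

1. Between neighboring datasets, $\mu(U)^{1/p}$ changes by at most $w^{1/p}/A$.
2. If $u\preceq v$, then $0\le\mu_u(i)-\mu_v(i)\le\mu(u)-\mu(v)$ for every $i$.
3. If $i\ge\mathit{depth}(v)$, then $\mu_v(i)\le W_v(i)\le w\,\mu(v)$.

Part 2 is the central property: along a chain, the single number $\mu(v)$ controls the whole function $\mu_v(\cdot)$. Part 1 shows that this costs only a constant factor in sensitivity once $p\ge\log_2w$. Part 3 lets us turn a nominated depth into a nominated node.

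### 3.3 The PrivLattice Algorithm

Set

$$p=\Big\lceil4\log_2\frac{wK}\delta\Big\rceil,\qquad \eta=\frac t{160\,p\,2^L},\qquad A=\frac{10^6p^5L\,2^L\sqrt w}{\varepsilon}.$$

Since $K\ge72L$, we have $p\ge38$. Direct calculation gives

$$\frac8t\le K,\qquad wK\le2^p,\qquad 1+\ln\frac{24w}t\le p,\qquad \frac{8p^2w^2K^2}{2^{p}}\le\frac\delta{10},\qquad we^{1-p}\le\frac\delta{10}.\tag{1}$$

The *activity* of a node measures how close it is to where $\mu$ crosses 2:

$$a(v)=\operatorname{clip}\Big(1+\frac{\min\{\mu(v)-2,\ 2-\mu^-(v)\}}\eta\Big).$$

If $\mu(v)\ge1$, then $m_v(i)=\min\{\mu_v(i),1\}$ is a profile. For such $v$, define

$$z_v(i)=\operatorname{clip}\Big(\frac{2\Phi_{m_v}(i)}t-1\Big),\qquad \pi_v(i)=\frac{z_v(i)^p}{\|z_v\|_p^p},\qquad \gamma_v(b)=\frac{\mu(b)}{W_v(\mathit{depth}(b))}.$$

Here $\gamma_v(b)=0$ unless $b\succeq v$ and $\mu(b)>0$. By Lemma 3.1, $\|z_v\|_p\ge1$.

If $\Phi_{m_v}(i)>0$, then $\mu_v(i+1)<1\le\mu(v)$, which forces $i\ge\mathit{depth}(v)$. Lemmas 3.1(2) and 3.2(3) therefore give

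$$W_v(i)\ge\Phi_{m_v}(i)\quad\text{for all }i.\tag{2}$$

Hence $\pi_v(\mathit{depth}(b))\,\gamma_v(b)$ is a probability distribution over the descendants $b$ of $v$. The nomination of $v$ is

$$\lambda_v(b)=a(v)^p\,\pi_v(\mathit{depth}(b))\,\gamma_v(b),$$

with $\lambda_v\equiv0$ when $a(v)=0$.

> **Algorithm 1: PrivLattice** $(D,\theta)$
> 1. For each node $b$ with $c(b)>\theta$, compute $\lambda(b)=p\cdot\max_v\lambda_v(b)$.
> 2. Draw independent $N_b\sim\mathrm{Poisson}(\lambda(b))$, and select $b$ if $N_b\ge1$.
> 3. Return all ancestors of selected nodes, together with all nodes of score at least $\theta+2A+1$.

Line 1 takes a maximum so that similar nominations are paid for only once. A maximum-weight antichain can be found by a minimum cut. Given the nodes of positive score and their order, the number of arithmetic operations is therefore polynomial in $|D|$, $w$, $h$ and $p$.

**Theorem 3.1.** PrivLattice is $(\varepsilon,\delta)$-differentially private. With probability 1, its margin is

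$$2A+1=O\big(2^{L}\sqrt w\,p^6/\varepsilon\big),\qquad\text{where } L=\log^*h \text{ and } p=O\big(L\log(2L)+\log(w/\delta)\big).$$

The margin follows from Lines 1 and 3 and monotonicity.

**Privacy Analysis.** Fix neighboring $D,D'$, in either order, and let $S$ be the footprint of the tuple in which they differ. Primes denote quantities computed on $D'$. If $v\notin S$, then no descendant of $v$ is in $S$, so $\lambda_v=\lambda'_v$. Thus, whenever $\lambda(b)\ne\lambda'(b)$, the larger of the two maxima is attained at a node of $S$.

The map $y\mapsto\min\{y^p,4\}$ is $4p$-Lipschitz on $y\ge0$. By Lemma 3.2(1), each $\min\{\mu(U),4\}$ changes by at most $s=8p/A$. Put $\sigma=s/\eta$ and $\varepsilon_0=20p\sigma$. Our parameters give

$$\sigma\le\frac14,\qquad\varepsilon_0\le\frac{\varepsilon}{4p^2\sqrt w}.$$

*Step 1: grouping the nominators.* Call $v\in S$ *active* if $a(v)>0$ or $a'(v)>0$. An active node has $\mu(v)>2-2\eta$ and $\mu^-(v)<2+2\eta$ on both datasets. Split $S$ into at most $w$ chains. In each chain, let the first active node form one group, and let the remaining active nodes form another. There are at most $2w$ groups. Each node of a group of the second kind has an active strict ancestor, so it satisfies $|\mu(v)-2|<2\eta$ on both datasets.

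Fix a group $V$ with nodes $v_1\prec\dots\prec v_r$. By Lemma 3.2(2), all profiles $m_v$ and $m'_v$ with $v\in V$ are within $4\eta+s\le5\eta$ of $m_{v_1}$. Their images under $\Phi$ are thus within $t/(16p)$ of $\Phi_{m_{v_1}}$. Let $I=\{i:\Phi_{m_{v_1}}(i)>t/4\}$, so that $|I|\le K$. For every $v\in V$:

- $z_v$ and $z'_v$ vanish outside $I$, and are within $1/(8p)$ of $z_{v_1}$ in each coordinate;
- $W_v(i)\ge t/8$ and $W'_v(i)\ge t/8$ for $i\in I$, by (2).

*Step 2: the affected intensity is small.* Let $X=\|z_{v_1}\|_p\ge1$. Since $|I|^{1/p}\le2$, the coordinatewise maximum of the $z_v$ has norm at most $X+1/(4p)$. Each $z_v$ has norm at least $X-1/(4p)$. Hence

$$\sum_i\max_{v\in V}\pi_v(i)\le\Big(\frac{X+1/(4p)}{X-1/(4p)}\Big)^p\le2.\tag{3}$$

Fix $i\in I$ and write $W_j=W_{v_j}(i)$, which is non-increasing in $j$. For $b$ of depth $i$, the value $\gamma_{v_j}(b)$ is largest at the last $v_j$ that is an ancestor of $b$. Therefore

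$$\sum_{b:\,\mathit{depth}(b)=i}\ \max_{v\in V}\gamma_v(b)=1+\sum_{j<r}\frac{W_j-W_{j+1}}{W_j}\le1+\ln\frac{W_1}{W_r}\le p.\tag{4}$$

The last step is trivial if $r=1$. Otherwise $W_1\le3w$ by Lemma 3.2(3), and (1) applies.

Both (3) and (4) also hold on $D'$. Summing over the groups and the two datasets, and including the factor $p$ from Line 1, we obtain

$$\sum_{b:\,\lambda(b)\ne\lambda'(b)}\max\{\lambda(b),\lambda'(b)\}\le8wp^2.\tag{5}$$

*Step 3: almost all of it is stable.* For $v\in V$ and $b\succeq v$ of depth $i\in I$,

$$\lambda_v(b)^{1/p}=\frac{a(v)\cdot z_v(i)\cdot\mu(b)^{1/p}}{\|z_v\|_p\cdot W_v(i)^{1/p}}.$$

Each of the five factors changes by at most $\sigma$ between the datasets. The factor $a(v)$ changes by at most $s/\eta$. Each $z_v(i)$ changes by at most $2^{L+2}s/t\le\sigma/2$, so $\|z_v\|_p$ changes by at most $\sigma$. The factor $\mu(b)^{1/p}$ changes by at most $2/A$, and only if $b\in S$. As $S$ has at most $w$ nodes of depth $i$, the factor $W_v(i)^{1/p}$ changes by at most $4/A$.

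Both factors in the denominator are at least $1/2$. If each factor in the numerator is either unchanged or at least $1/2$ on $D$, then

$$\lambda_v(b)\le(1-2\sigma)^{-5p}\lambda'_v(b)\le e^{\varepsilon_0}\lambda'_v(b).$$

Otherwise, one of two cases holds.

- $a(v)<1/2$ or $z_v(i)<1/2$. Then $\lambda_v(b)\le2^{-p}\gamma_v(b)$. By (4), these values, maximized over $v\in V$ and summed over $b$, total at most $2^{-p}Kp$.
- $b\in S$ and $\mu(b)<2^{-p}$. Then $\lambda_v(b)\le2^{-p}\cdot8/t\le2^{-p}K$. At most $wK$ nodes of $S$ have depth in $I$.

Call $b$ *unstable* if $\lambda(b)$ and $\lambda'(b)$ are not within a factor $e^{\varepsilon_0}$ of each other. For such $b$, the nominator attaining the larger value falls under one of the two cases, possibly with $D$ and $D'$ exchanged. By (1),

$$\sum_{b\text{ unstable}}\max\{\lambda(b),\lambda'(b)\}\le4wp\,2^{-p}(Kp+wK^2)\le\delta/10.\tag{6}$$

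*Step 4: the selection is private.* Let $\lambda''$ equal $\lambda$ on unstable nodes and $\lambda'$ elsewhere. By (6), the Poisson vectors with intensities $\lambda''$ and $\lambda'$ are within total variation distance $\delta/10$.

Put $x_b=\ln(\lambda(b)/\lambda''(b))$, with $x_b=0$ if both vanish. Then $|x_b|\le\varepsilon_0$. The privacy loss of intensity $\lambda$ against $\lambda''$ is

$$\Lambda=\sum_b\big(N_bx_b-\lambda(b)(1-e^{-x_b})\big).$$

Take $\rho=p/\varepsilon$, so that $\rho\ge1$ and $\rho\varepsilon_0\le1$. Using (5), and $e^y\le1+y+y^2$ for $|y|\le1$,

$$\ln\mathbb E\,e^{\rho\Lambda}=\sum_b\lambda(b)\big(e^{\rho x_b}-1-\rho(1-e^{-x_b})\big)\le2\rho^2\varepsilon_0^2\cdot8wp^2\le1.$$

Hence $\Pr[\Lambda>\varepsilon]\le e^{1-p}\le\delta/10$.

*Step 5: the nodes added in Line 3.* Let $F$ be the set of nodes whose score is at least $\theta+2A+1$ on $D$ or on $D'$. On either dataset, each $u\in F$ has $\mu(u)\ge2$. A deepest descendant $v$ of $u$ with $\mu(v)\ge2$ has $a(v)=1$, so $\sum_b\lambda_v(b)=1$. Thus $u$ has a selected descendant, except with probability at most $e^{-p}$.

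Apply this to the last node of $F$ in each chain of $S$. Nodes of $F$ outside $S$ are added on both datasets. So, except with probability $we^{-p}\le\delta/10$, the output consists of $F$ and the ancestors of the selected nodes. This is the same function of $(N_b)$ on both datasets. Combining with Step 4, every event $E$ satisfies

$$\Pr[T\in E]\le e^\varepsilon\Big(\Pr[T'\in E]+\frac{2\delta}{10}\Big)+\frac{2\delta}{10}\le e^\varepsilon\Pr[T'\in E]+\delta.$$

This proves Theorem 3.1. $\square$

## 4 Private Pattern Mining

In pattern mining, $w$ is typically large and $h$ is moderate, so powers of $\log w$ matter more than a factor $\log\log h$. This section gives an algorithm for that regime. It does not require $P$ to be layered.

### 4.1 The RandomCut Algorithm

We borrow the binary search of Lumberjack [19] and the three-way test of BetweenCut [1]. We make two changes. First, nodes are tested in random order, which performs a binary search on every chain at once. Second, the probability of the middle answer is shaped so that the leading term of the margin has no factor $\log w$.

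Let $\kappa=\ln(10/\delta)$ and $H=1+\log_{4/3}h$. For this algorithm, set

$$\rho=\frac{2\kappa}\varepsilon,\qquad\varepsilon_1=\frac\varepsilon{14\sqrt{\kappa(w+\kappa)}},\qquad\Xi=\kappa+\ln(2wH),$$

$$G(\xi)=\int_{-\Xi}^{\xi}\Big(\rho+\frac{\min\{1,\sqrt H\,e^{-|y|/2}\}}{\varepsilon_1}\Big)dy,\qquad R=G(\Xi),\qquad\alpha=2R+2.$$

Define $q(y)=0$ for $y\le0$, $q(y)=1$ for $y\ge R$, and $q(y)=1/(1+e^{-G^{-1}(y)})$ otherwise.

> **Algorithm 2: RandomCut** $(D,\theta)$
> 1. Mark every node with $c(v)>\theta$ as undecided.
> 2. While undecided nodes remain, pick one of them, $v$, uniformly at random and test it:
>    - With probability $q(\min\{c(v)-\theta,\ \theta+\alpha-c(v)\})$, *cut*: accept the ancestors of $v$ and reject its strict descendants.
>    - Otherwise, accept the ancestors of $v$ if $c(v)\ge\theta+\alpha/2$, and reject the descendants of $v$ if not.
> 3. Return the accepted nodes.

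**Theorem 4.1.** On any partial order, RandomCut is $(\varepsilon,\delta)$-differentially private. With probability 1, its margin is

$$O\Big(\frac{\sqrt{w\log(1/\delta)}\,\log\log h+\log(1/\delta)\,\log\frac{w\log h}{\delta}}{\varepsilon}\Big).$$

### 4.2 Itemsets, Cubes and Substrings

Let the score of a pattern be the number of tuples that contain it.

- A transaction with at most $\ell$ items affects its subsets. So $h=\ell+1$ and, by Sperner's theorem, $w=\binom\ell{\lfloor\ell/2\rfloor}$.
- In a cube with $d$ attributes, each having $r$ levels below its root, a footprint is the grid $\{0,\dots,r\}^d$. Its middle level is a largest antichain [9], so $w=\Theta(r^{d-1})$ for fixed $d$.
- The substrings of a document of length at most $\ell$ are covered by one chain per starting position. So $w\le\ell$, and the leading term of the margin is $\sqrt{\ell\log(1/\delta)}\log\log\ell/\varepsilon$.

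Theorem 4.1, together with Theorem 5.2 below, gives the following.

**Corollary 4.1.** Suppose that $w$ exceeds an absolute constant and that $e^{-w^{1/3}}\le\delta\le\min\{\varepsilon^2,\varepsilon/w\}$. Suppose also that the number of items, or the fanout of the hierarchies, is sufficiently large. At every threshold $\theta\ge0$:

1. The optimal margin for frequent itemsets is between $\Omega(B)$ and $O(B\log\log\ell)$, where $B=2^{\ell/2}\ell^{-1/4}\sqrt{\log(1/\delta)}/\varepsilon$.
2. For fixed $d\ge2$, the optimal margin for cubes is between $\Omega(B)$ and $O(B\log\log r)$, where $B=r^{(d-1)/2}\sqrt{\log(1/\delta)}/\varepsilon$.

### 4.3 Comparison with Previous Work

Adding Gaussian noise to all counts, as in private set union [14], pays for the square root of the footprint's *size*. This is $2^{\ell/2}$, $r^{d/2}$ and $\ell$ in the three applications. RandomCut pays for the square root of its *width*. For cubes and substrings the saving is polynomial.

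For itemsets, the corollary is mainly a negative answer to the question of [26]: no extension of PrivTree can have a margin polynomial in $\ell$ and independent of the data and domain sizes. Lee and Clifton [21] mined itemsets with threshold tests whose noise does not depend on $\ell$, and [26] showed that those tests are not private. Theorem 5.2 rules out any private replacement with that accuracy.

## 5 Lower Bounds

In this section, $w$ exceeds an absolute constant and $e^{-w}\le\delta/\varepsilon\le1/w$. Both theorems hold at every threshold $\theta\ge0$.

**Theorem 5.1.** Let $P$ consist of $w$ disjoint chains of $h$ nodes each. There is a score on $P$, satisfying the conditions of Section 2.2, for which every $(\varepsilon,\delta)$-differentially private algorithm has margin

$$\Omega\Big(2^{\log^*h}\sqrt{w\ln(\varepsilon/\delta)}\big/\varepsilon\Big).$$

Separate lower bounds for height and width would give only the maximum of the two factors. To obtain their product, we use the minimax theorem to extract a single-chain algorithm that is about $\sqrt w$ times more stable than the original. We then apply the domain-reduction argument of [5, 8].

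Our second bound concerns counts. Let $\mathcal J$ be a family of $w$ distinct $k$-element subsets of $[\ell]$. Tuples lie in $([N]\cup\{\bot\})^\ell$. A *cell* is a pair $(J,s)$ with $J\in\mathcal J$ and $s\in[N]^J$. Its score is the number of tuples $x$ with $x_J=s$.

**Theorem 5.2.** For every such $\mathcal J$ and all sufficiently large $N$, every $(\varepsilon,\delta)$-differentially private algorithm for classifying the cells has margin $\Omega(\sqrt{w\ln(\varepsilon/\delta)}/\varepsilon)$. This holds even if each cell separately needs to be correct only with probability $0.9$.

When the sets in $\mathcal J$ are disjoint, this is a fingerprinting bound in the style of [6, 23]. For itemsets, however, a tuple's $\ell$ coordinates determine exponentially many cells, so these cells are far from independent. We recover enough independence with the weak regularity lemma [11, 24].

The hard instances are very large, and for $\theta=0$ they must be. PREM [12] answers counting queries with constant relative error, plus an additive error polylogarithmic in the number of queries, the domain size and $|D|$. For itemsets at $\theta=0$, this gives a margin polynomial in $\ell$, $\log N$ and $\log|D|$. Theorem 5.2 shows that removing the dependence on both $N$ and $|D|$ has an exponential cost in $\ell$.

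## 6 Additional Related Work

Ghazi et al. [13] estimate counts on trees with multiplicative error. Lebeda and Wu [20] obtain the optimal margin for counts on complete trees under pure differential privacy, where it is linear in $h$. Private itemset mining is studied in [4, 22, 25], mostly through top-$k$ selection or truncation of transactions. Bernardini et al. [3] release substring counts, with error that also depends logarithmically on the data size. Lower bounds for releasing marginals [6, 18] require numerical answers, whereas Theorem 5.2 applies even when an algorithm only distinguishes empty cells from heavy ones.

## 7 Concluding Remarks

We have determined the optimal margin for privately decomposing a layered order, up to factors polynomial in $\log^*h$ and $\log(w/\delta)$. It is governed by the width of a tuple's footprint and depends on the height only through $2^{\log^*h}$. Two questions remain. The first is whether Theorem 3.1 extends to orders that are not layered. The second concerns plain counts: Theorem 5.1 uses a general score, and for counts on lattices the factor $2^{\log^*h}$ may be reducible to a polynomial in $\log^*h$, as it is on a single path [8].

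## Appendix A: Proofs

### Proof of Lemma 3.1

View $m$ as a probability distribution on $\{0,\dots,h-1\}$, where $m(i)$ is the mass at positions $\ge i$. Let $\mathrm{val}(i)=\min\{m(i),1-m(i+1)\}$. We define $\Phi$ recursively. On at most three positions, let $\Phi_m=\mathrm{val}$, which is at least $1/2$ at a median.

Otherwise, pad the domain with massless positions to size $2^k$, where $k=\lceil\log_2h\rceil$. For $0\le j\le k$, let $M(j)$ be the largest mass of a dyadic block of length $2^j$. Let $\tilde m$ be the distribution on $\{0,\dots,k\}$ whose cumulative distribution function is $\operatorname{clip}((M(j)-2t)/(1-4t))$. A block *marks* its first position, its last position, and the last position of its left half (if it has halves). Define

$$\Phi_m(i)=\min\Big\{\mathrm{val}(i),\ \max_{j,B}\ \min\{\Phi_{\tilde m}(j),\ (\mathrm{mass}(B)-t)_+\}\Big\},$$

where $B$ ranges over the dyadic blocks of length $2^j$ that mark $i$.

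Each step replaces $h$ by $\lceil\log_2h\rceil+1$. So $r$ steps suffice for $h\le h_r$, where $h_0=3$ and $h_{r+1}=2^{h_r-1}$. By induction, $h_r$ is at least twice the tower of $r$ twos. Thus there are at most $L$ steps.

Part 2 holds by construction. Block masses are 2-Lipschitz in $m$, so each step multiplies the Lipschitz bound by $2/(1-4t)$. Since $(1-4t)^L\ge1/2$, Part 3 follows. Fewer than $1/t$ blocks of any one length have mass above $t$, so each step multiplies the support size by at most $3/t$.

It remains to show $\max\Phi_m\ge t$. By induction, some $j$ has $\Phi_{\tilde m}(j)\ge t$. By Part 2, $M(j)>2t$, and $M(j-1)<1-2t$ if $j\ge1$. Take a block $B$ of length $2^j$ with mass above $2t$. We need a position marked by $B$ with $\mathrm{val}\ge t$.

- If $j=0$, the only position of $B$ works.
- If mass at least $t$ lies to the left of $B$, its first position works. If mass at least $t$ lies to the right, its last position works.
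- Otherwise, take the last position of the left half. The mass strictly on either side of it is less than $t+(1-2t)$, so $\mathrm{val}>t$. $\square$

### Proof of Lemma 3.2

The quantity $\mu(U)^{1/p}$ is a maximum of $\ell_p$ norms of $f$ over antichains. An antichain meets a footprint in at most $w$ nodes, and $f$ changes by at most $1/A$ on each. This proves Part 1.

The other parts use a classical uncrossing of antichains (cf. [15]). Let $U_1,\dots,U_r$ be closed under taking descendants, and let $V_j$ be the set of nodes lying in at least $j$ of them. We claim that

$$\sum_i\mu(U_i)\le\sum_j\mu(V_j).\tag{7}$$

Choose finite optimal antichains $Y_i\subseteq U_i$. Order the pairs $(y,i)$ with $y\in Y_i$ by declaring $(y,i)<(y',i')$ if $y\prec y'$, or if $y=y'$ and $i<i'$. Let the *level* of a pair be the number of pairs in a longest chain ending at it. Pairs of equal level have distinct, incomparable nodes. The pairs in a chain have distinct indices $i$, so the node of a level-$j$ pair lies in $V_j$. The level-$j$ nodes thus form an antichain in $V_j$, which proves (7).

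For Part 2, the left inequality is immediate. For the right one, apply (7) to $\{b\succeq v\}$ and $\{b\succeq u:\mathit{depth}(b)\ge i\}$. This gives $\mu(v)+\mu_u(i)\le\mu(u)+\mu_v(i)$.

For Part 3, since $P$ is layered, every descendant of $v$ of depth at least $i$ descends from some $b\succeq v$ of depth exactly $i$. Splitting an optimal antichain accordingly gives $\mu_v(i)\le W_v(i)$. Next, apply (7) to the descendant sets of those $b$ with $\mu(b)>0$. Each $V_j$ consists of descendants of $v$. For $j>w$, the nodes of $V_j$ have $w+1$ incomparable ancestors and hence score zero. So $W_v(i)\le w\,\mu(v)$. $\square$

### Proof of Theorem 4.1

The accepted set is closed under ancestors and the rejected set under descendants, so testing an undecided node never reverses a decision. Accepted nodes have score above $\theta$, and rejected nodes have score below $\theta+\alpha$. Integration gives $R\le2\Xi\rho+(2\ln H+4)/\varepsilon_1$, which yields the stated margin.

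Fix neighboring $D,D'$, and split the footprint $S$ into at most $w$ chains. Start both runs with all nodes whose score exceeds $\theta$ on either dataset. This does not change the output distributions, since testing a node of score at most $\theta$ only rejects nodes of score at most $\theta$. Given the history, the next node now has the same distribution in both runs.

Tests outside $S$ have zero privacy loss. So do tests of nodes whose two scores lie on opposite sides of $\theta+\alpha/2$, because both runs then cut with certainty. For every other node of $S$, we modify both runs as follows. Truncate the argument $y$ of $q$ to $[0,R]$, and cut with probability $1/(1+e^{-\xi})$, where $\xi=G^{-1}(y)$. This alters each cut probability by at most $e^{-\Xi}$.

*Counting the tests.* We use an argument familiar from [7, 16]. Suppose that successive events have conditional probabilities $q_i$, and that at most $M$ of them ever occur. Then $\mathbb E\sum q_i\le M$. Moreover, $\exp(\sum q_i/2-\#\text{occurrences})$ is a supermartingale, so $\Pr[\sum q_i>2(M+\kappa)]\le e^{-\kappa}$.

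A cut decides its whole chain, so $S$ has at most $w$ cuts. Call a test in a chain *central* if at most three quarters of the chain's undecided nodes lie strictly on either side of the tested node. Any answer decides the tested node and one whole side, so each chain has at most $H$ central tests. Given the chain in which it falls, a test is central with probability at least $1/2$.

Hence the expected number of tests in $S$ is at most $2wH$. The modification therefore changes each run by at most $2wHe^{-\Xi}=e^{-\kappa}$ in total variation. Let $q_i$ be the cut probability of the $i$th test in $S$, in the modified run on $D$. Except with probability $2e^{-\kappa}$,

$$\sum_i\Big(q_i+\frac1H\Big)\le2(w+\kappa)+\frac{4(wH+\kappa)}H\le6(w+\kappa).\tag{8}$$

*The loss of one test.* Let $\xi,\xi'$ be the parameters of a modified test, and put $d=|\xi-\xi'|$. Since $|G(\xi)-G(\xi')|\le1$, we have $d\le1/\rho\le1$. Using the second term of $G'$, we then get

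$$d^2\le e\,\varepsilon_1^2\max\{1,\ e^{|\xi|}/H\}.$$

Let $\psi(\xi)=\ln(1+e^\xi)$. Then $\psi''(\xi)\le\min\{q_i,e^{-|\xi|}\}$, and $\psi''$ varies by a factor of at most $e$ over a unit distance. By Taylor's theorem, the loss $\Lambda_i$ of the test satisfies

$$\ln\mathbb E\,e^{\rho\Lambda_i}=\psi\big(\xi+\rho(\xi-\xi')\big)-(1+\rho)\psi(\xi)+\rho\,\psi(\xi')\le e\rho^2d^2\psi''(\xi)\le e^2\rho^2\varepsilon_1^2\Big(q_i+\frac1H\Big).$$

*The total loss.* It follows that $\exp\sum_i\big(\rho\Lambda_i-e^2\rho^2\varepsilon_1^2(q_i+1/H)\big)$ is a supermartingale. With (8), except with probability $3e^{-\kappa}$,

$$\sum_i\Lambda_i\le\frac\kappa\rho+6e^2\rho\,\varepsilon_1^2(w+\kappa)\le\varepsilon.$$

Undoing the modification gives an additive term of at most $(3+1+e)e^{-\kappa}\le\delta$. $\square$

### Proof of Corollary 4.1

In the stated range of $\delta$, the first term of Theorem 4.1 dominates, and $\ln(\varepsilon/\delta)=\Theta(\log(1/\delta))$.

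For itemsets, apply Theorem 5.2 with $\mathcal J$ the family of all $\lfloor\ell/2\rfloor$-subsets of $[\ell]$. A tuple $x$ becomes the transaction $\{(i,x_i):x_i\ne\bot\}$.

For cubes, take $\ell=dr$, and read each block of $r$ coordinates as a root-to-leaf path in one hierarchy. Let $\mathcal J$ consist of the unions of one prefix per block that have total size $\lfloor dr/2\rfloor$. $\square$

### A Common Step for Theorems 5.1 and 5.2

As in [23], we work with groups of tuples. Let

$$g=\Big\lfloor\frac{\ln(\varepsilon/\delta)}{10^6\varepsilon}\Big\rfloor,\qquad\varepsilon_g=g\varepsilon.$$

For $w$ large enough, we have $1\le\varepsilon_g\le w/10^6$ and $\varepsilon_g=\Theta(\ln(\varepsilon/\delta))$. Groups of $g$ tuples are protected with parameters $(\varepsilon_g,w^{-1/2})$.

Suppose that a random variable $Y\le w$ satisfies

$$\Pr[Y>y]\le2e^{\varepsilon_g-y^2/(2w)}+2w^{-1/2}\quad\text{for all }y\ge0.\tag{9}$$

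Bound this tail by 1 up to $\sqrt{2w\varepsilon_g}$, and integrate (9) from there to $w$. This gives

$$\mathbb EY\le\sqrt{2w\varepsilon_g}+\sqrt{2\pi w}+2\sqrt w\le6\sqrt{w\varepsilon_g}.\tag{10}$$

### Proof of Theorem 5.1

Let the tuples be the vectors $x\in\{-1,0,1\}^P$, each with footprint $P$. Define

$$c(v)=\Big(\min_{u\preceq v}\sum_{x\in D}x(u)\Big)_+.$$

This score satisfies both conditions of Section 2.2. Suppose that a private algorithm has margin $\alpha$, and put $a=\lceil(\alpha+1)/g\rceil$.

A *staircase* is a non-increasing function $m:\{0,\dots,h+1\}\to\{0,\dots,a\}$ with $m(0)=a$ and $m(h+1)=0$. An index $i\in\{0,\dots,h\}$ is *valid* for $m$ if $m(i)>0$ and $m(i+1)<a$. Two staircases, or two $w$-tuples of staircases, are *adjacent* if they differ by at most 1 everywhere.

*Step 1: from datasets to staircases.* Regard a $w$-tuple $\mathbf m$ of staircases as a vector on $P$, using positions $1,\dots,h$. Fix a dataset $D_{\mathbf m}$ whose tuples sum to $\lfloor\theta\rfloor+g\mathbf m$. For each ordered adjacent pair $e=(\mathbf m,\mathbf m')$, the signed multiset

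$$\Delta_e=D_{\mathbf m}+g\cdot\{\mathbf m'-\mathbf m\}-D_{\mathbf m'}$$

has vector sum zero. Let $D_0$ consist of $\sum_er_e\Delta_e$, with the $r_e$ independent and uniform in $\{1,\dots,R\}$, together with a fixed number of copies of every tuple. Choose that number large enough to keep all multiplicities nonnegative. Then $D_0$ also sums to zero.

Inserting $g$ copies of $\mathbf m'-\mathbf m$ into $D_0+D_{\mathbf m}$ gives $D_0+\Delta_e+D_{\mathbf m'}$. This is within total variation distance $1/R$ of $D_0+D_{\mathbf m'}$.

On input $\mathbf m$, run the algorithm on $D_0+D_{\mathbf m}$. Let $X_j$ be the position of the last reported node of chain $j$, or 0 if there is none. Each $X_j$ is valid with probability at least $0.9$. For large $R$, the outputs on adjacent inputs satisfy the privacy inequality with parameters $(\varepsilon_g,2w^{-1/2})$.

*Step 2: extracting one stable chain.* Let $\tau=12\sqrt{\varepsilon_g/w}\le0.1$. We claim that some randomized map $\mathcal N$ on single staircases is valid with probability at least $0.9$, and has output distributions within total variation distance $\tau$ on all adjacent pairs.

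The maps with this validity guarantee form a compact convex set. By the minimax theorem, it suffices to fix a distribution on triples $(m^+,m^-,E)$, where $m^+,m^-$ are adjacent and $E$ is a set of indices, and to find such a map with

$$\mathbb E\big[\Pr[\mathcal N(m^+)\in E]-\Pr[\mathcal N(m^-)\in E]\big]\le\tau.\tag{11}$$

Draw $w$ independent triples and $w$ independent uniform signs $\sigma_j$. Run Step 1 on $(m_j^{\sigma_j})_j$, and put $Y=\sum_j\sigma_j\mathbf 1[X_j\in E_j]$. This input is always adjacent to $(m_j^+)_j$, on which the output is independent of the signs. Hoeffding's inequality and privacy therefore give (9).

Let $\mathcal N$ place its input in a uniformly random chain $j$, fill the other chains as above, and return $X_j$. The left side of (11) equals $2\,\mathbb EY/w$, which is at most $\tau$ by (10). This proves the claim.

Staircases at sup-distance $d$ are joined by $d$ adjacent steps, obtained by moving every value one unit toward its target. Given a distribution on $\{0,\dots,h\}$ with mass $m(i)$ at positions $\ge i$, apply $\mathcal N$ to $\lfloor am\rfloor$. With probability at least $0.9$, the result lies between the extremes of the support. Distributions whose cumulative distribution functions differ by at most $d$ give outputs within total variation distance $\tau(ad+1)$.

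*Step 3: shrinking the domain.* This step follows [5, 8]. Let $n_0=2$ and $n_{j+1}=(10n_j+2)^{n_j}$. Take the largest $r$ with $n_r\le h+1$, and restrict the map to the first $n_r$ positions, truncating its output. Since $\log_2(16n_{j+1}^2)\le16n_j^2$, we have $r\ge\log^*h-O(1)$.

We convert a map on $n_{j+1}$ positions into one on $n=n_j$ positions. Put $b=10n$, and identify the larger domain with $\{0,\dots,b+1\}^n$ in lexicographic order. Draw $y$ uniformly from $\{1,\dots,b\}^n$. Split the mass of each $i\in\{0,\dots,n-1\}$ equally between

$$y_1\cdots y_i\,0\cdots0\qquad\text{and}\qquad y_1\cdots y_i\,(b+1)\cdots(b+1).$$

Run the given map. Return the length of the common prefix of its answer and $y$, capped at $n-1$.

The first strings increase with $i$ and lie below $y$. The second strings decrease with $i$ and lie above $y$. So the embedding halves the sup-distance between cumulative distribution functions.

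Let $i_{\min}$ and $i_{\max}$ be the extremes of the original support. A correct answer shares at least $i_{\min}$ symbols with $y$. It shares more than $i_{\max}$ with probability at most $1/b$, because the embedded input does not depend on $y_{i_{\max}+1}$. The failure probability thus grows by at most $1/(10n_j)$.

After $r$ conversions, the failure probability is at most $0.2$ and the domain has two points. Comparing the two point masses gives $0.6\le\tau(a2^{-r}+1)$. Hence $a\ge2^r/(2\tau)\ge5$, and

$$\alpha\ge g(a-2)\ge\frac{g\,2^r}{4\tau}=\frac{2^r\sqrt{w\varepsilon_g}}{48\,\varepsilon}.\qquad\square$$

### Proof of Theorem 5.2

Let $M=\sqrt{w/\varepsilon_g}/13\ge76$. We show that $\alpha+1>gM/2$, which implies the theorem. Suppose otherwise. Below, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed.

For each cell $(J,s)$, create $\lfloor\theta\rfloor$ padding tuples that equal $s$ on $J$ and $\bot$ elsewhere. They contribute to no other cell. For a multiset $X$ over $[N]^\ell$, run the algorithm on the padding together with $g$ copies of $X$. Let $T_J(s)\in\{0,1\}$ indicate whether $(J,s)$ is reported, and let $c_J(s)$ be its count in $X$. A cell is reported with probability at most $0.1$ if $c_J(s)=0$, and at least $0.9$ if $c_J(s)\ge M/2$.

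*The hard distribution.* Put $B=\ln(100M)$. Give the cells independent weights $u_J(s)$, with $\ln u_J(s)$ uniform on $[-B,0]$. Their mean $\bar u$ is at most $1/B$. Given the weights, let each $x\in[N]^\ell$ appear in $X$ an independent Poisson number of times, with mean

$$\nu(x)=M\,N^{k-\ell}\,\bar u^{\,1-w}\prod_{J\in\mathcal J}u_J(x_J).$$

The expected size of $X$ is $n=M\bar uN^k$. Given the weights, $c_J(s)$ is Poisson with mean $\bar c_J(s)=u_J(s)\,Q_J(s)$, where $Q_J(s)$ is independent of $u_J(s)$ and has mean $M$.

Moreover, $\operatorname{Var}Q_J(s)=O(1/N)$. Indeed, $Q_J(s)$ is an average of bounded terms indexed by the extensions of $s$. Every other member of $\mathcal J$ has a coordinate outside $J$. So two terms are independent whenever their extensions differ in all coordinates outside $J$.

*Step 1: the output correlates with the sampling noise.* The derivative of the log-likelihood of $X$ with respect to $\ln u_J(s)$ is $c_J(s)-\bar c_J(s)$. Integrating over $\ln u_J(s)$ gives

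$$\mathbb E\big[(c_J(s)-\bar c_J(s))\,T_J(s)\big]=\frac{\mathbb E[T_J(s)\mid u_J(s)=1]-\mathbb E[T_J(s)\mid u_J(s)=e^{-B}]}B.$$

At weight 1, the count has mean $M$ and variance $M+o(1)$. By Chebyshev's inequality it is at least $M/2$ with probability at least $0.9$. At weight $e^{-B}$, it is nonzero with probability at most $0.01$. The numerator is therefore at least $0.81-0.11=0.7$. Summing over the $wN^k$ cells,

$$\mathbb E\sum_{J,s}(c_J(s)-\bar c_J(s))\,T_J(s)\ge0.7\,wn/M.\tag{12}$$

*Step 2: removing the structured part of the output.* A *cylinder* on $[N]^J$ is a product $\prod_{i\in J}\varphi_i$, where each $\varphi_i$ takes values in $\{-1,1\}$ and does not depend on coordinate $i$. There are at most $2^{kN^{k-1}}$ cylinders, and they are closed under negation.

Let $\zeta=(\bar u/2)^w/(10M)$, and start from $\hat T_J=0$. While some cylinder $\varphi$ has $\mathbb E_s[u_J(T_J-\hat T_J)\varphi]>\zeta$, with $s$ uniform, take the first such $\varphi$ and replace $\hat T_J$ by $\operatorname{clip}(\hat T_J+\zeta\varphi)$. Each step lowers $\mathbb E_s[u_J(T_J-\hat T_J)^2]$ by at least $\zeta^2$, so there are at most $\zeta^{-2}$ steps.

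Thus $\hat T_J$ is determined by $u$ and $T$, and lies in a fixed family $\mathcal H_J$ with $\ln|\mathcal H_J|=O(N^{k-1})$. The residual $F_J=T_J-\hat T_J$ takes values in $[-1,1]$ and satisfies $|\mathbb E_s[u_JF_J\varphi]|\le\zeta$ for every cylinder. By multilinearity, this remains true when the $\varphi_i$ take values in $[-1,1]$.

It follows that, for every nonempty $\mathcal K\subseteq\mathcal J$,

$$\Big|\sum_x\nu(x)\prod_{J\in\mathcal K}F_J(x_J)\Big|\le n\,\bar u^{-w}\zeta=\frac{2^{-w}n}{10M}.\tag{13}$$

To see this, pick $J\in\mathcal K$ and fix the coordinates outside $J$. Every factor $u_{J'}$ or $F_{J'}$ with $J'\ne J$ is bounded by 1 and omits some coordinate of $J$. These factors can therefore be collected into functions $\varphi_i$.

*Step 3: privacy bounds the residual.* Put $Y(x)=\sum_JF_J(x_J)$. For $\beta\ge0$ and $|y|\le1$, we have $e^{\beta y}\le\cosh\beta+y\sinh\beta$. Expanding the product over $J$ and applying (13) gives, for every $u$ and $T$,

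$$\sum_x\nu(x)\,e^{\beta Y(x)}\le e^{w\beta^2/2}\Big(\sum_x\nu(x)+n\Big).$$

Now draw $(u,x)$ from the distribution of $u$ reweighted by $\nu(x)/n$. This is a probability distribution because $\mathbb E\sum_x\nu(x)=n$. Draw $X$ given $u$ as before.

If the algorithm is run on $X$, then $\mathbb E\,e^{\beta Y(x)}\le2e^{w\beta^2/2}$, and so $\Pr[Y(x)>y]\le2e^{-y^2/(2w)}$. If it is run on $X+\{x\}$ instead, group privacy gives (9). By the Poisson identity $\mathbb E[Z\phi(Z)]=\mathbb E[Z]\,\mathbb E[\phi(Z+1)]$, the mean of $Y(x)$ in this second experiment equals $\frac1n\mathbb E\sum_{x\in X}Y(x)$ in the original one. Hence (10) gives

$$\mathbb E\sum_{x\in X}Y(x)\le6n\sqrt{w\varepsilon_g}.\tag{14}$$

*Step 4: contradiction.* In the original experiment,

$$\sum_{x\in X}Y(x)=\sum_{J,s}(c_J-\bar c_J)\,T_J-\sum_{J,s}(c_J-\bar c_J)\,\hat T_J+\sum_{J,s}\bar c_J\,F_J.$$

By (13), the last sum is at least $-0.1\,wn/M$.

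For the middle sum, fix $J$ and $u$. The counts $c_J(s)$ are independent Poisson variables. So for any fixed $[0,1]$-valued function $\phi$ and any $0<\beta\le1$,

$$\ln\mathbb E\exp\Big(\beta\sum_s(c_J-\bar c_J)\phi\Big)\le\beta^2\sum_s\bar c_J.$$

Take $\beta=N^{-1/2}$, bound the maximum over $\mathcal H_J$ by a sum of exponentials, and average over $u$. This gives

$$\mathbb E\max_{\phi\in\mathcal H_J}\sum_s(c_J-\bar c_J)\phi\le\frac{\ln|\mathcal H_J|}\beta+\beta n=O(N^{k-1/2})=o(n).$$

Together with (12), for large $N$ we obtain

$$\mathbb E\sum_{x\in X}Y(x)\ge0.5\,wn/M=6.5\,n\sqrt{w\varepsilon_g},$$

which contradicts (14). $\square$
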